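# An Equivalence Between the Number of Support Vectors and the Dimension of a Gaussian Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Girosi (1997) showed that Support Vector Machine (SVM) regression on noiseless data is an $\ell_1$ relaxation of a sparse approximation problem. We determine how sparse its solution is when the target is drawn from the centered Gaussian process whose covariance is the kernel. For every kernel and every data set with a nonsingular kernel matrix, the expected number of support vectors is equivalent to the least dimension of a linear space that approximates the target, at the data points, with expected uniform error $\epsilon$. It is also equivalent to an increment of the small ball exponent and to a minimal description length. The equivalence allows $\epsilon$ to change by any fixed factor $\kappa>1$, and its multiplicative and additive constants depend on $\kappa$ alone.

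It follows that if $k$ of the $l$ kernel functions give accuracy $\epsilon$ with probability $1/2$, then the SVM with accuracy $\kappa\epsilon$ has $O(k\log(el/k))$ support vectors on average. No incoherence is assumed, and the logarithm cannot be removed in general. For periodic Sobolev kernels of order $s$ in dimension $d$, Gaussian targets of smoothness $0<\alpha<2s-d$ and sufficiently dense data, the SVM attains the best order of $L_2$ error possible with freely chosen centers. For fixed targets and noisy data we prove upper bounds when the labels contain an independent Gaussian component.

## 1 Introduction

Support Vector Machines (Vapnik, 1995) are valued in part because their solution uses only some of the data points. Girosi (1997) explained this by showing that, on noiseless data, SVM regression coincides with a form of Basis Pursuit De-Noising. He concluded that the support vectors are a good choice of centers for a kernel expansion, with the size of the expansion measured by the $\ell_1$ norm of its coefficients. That norm is only a substitute for the number of terms, so two questions remain. How many support vectors are there? And how does their number compare with the smallest number of centers that gives the same accuracy?

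The usual comparisons between $\ell_1$ and $\ell_0$ minimization require a dictionary with nearly orthogonal elements (Donoho and Elad, 2003; Candès and Tao, 2005). Kernel functions centered at neighboring points are nearly parallel, so these results do not apply. The known counts of support vectors mostly concern situations in which the SVM is not sparse. With noise the count typically grows linearly with the sample size (Steinwart, 2003; Steinwart and Christmann, 2008), and in high dimension every point can be a support vector (Ardeshir, Sanford and Hsu, 2021). Short kernel expansions can be built by other algorithms (DeVore and Ron, 2010; Cotter, Shalev-Shwartz and Srebro, 2013; Santin, Wenzel and Haasdonk, 2023), but this gives no bound for the SVM itself.

In the worst case there is no such bound: a target that needs one center can make every point a support vector. We show that both questions have a general answer when the target is drawn from the Gaussian process associated with the kernel. The number of support vectors is then equivalent to the dimension of the target at resolution $\epsilon$. After an arbitrarily small relative increase of $\epsilon$, it is within a logarithmic factor of the sparsest approximation from any fixed dictionary. The constants do not depend on the kernel, the input space, or the number and position of the data points. To our knowledge, neither result was known.

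Several ingredients come from earlier work. The size of an active set is known to be a divergence, to which Gaussian integration by parts applies. This is the basis of the degrees of freedom formulas of Meyer and Woodroofe (2000), Zou, Hastie and Tibshirani (2007) and, for the SVM, Gunter and Zhu (2007). Bellec and Zhang (2021) use it to study the size of the Lasso model. In those papers the Gaussian variable is the noise, while here it is the target. Our exponential identity is a relative of the Steiner formula for cones of McCoy and Tropp (2014). The minimal energy in a tube around Brownian motion was studied by Lifshits and Setterqvist (2015). Small ball probabilities were related to entropy and widths by Kuelbs and Li (1993), Li and Linde (1999) and Creutzig (2002), who obtain matching orders under regularity conditions on the rates. The comparisons proved here hold at each resolution without such conditions.

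Section 2 describes the SVM as a projection, and section 3 defines the measures of complexity to be compared. Section 4 proves the equivalence and its consequences. Section 5 treats targets whose smoothness does not match the kernel, and section 6 contains some remarks. Appendix A lists the published facts on Gaussian measures that we use, appendix B proves two estimates needed in section 5, and appendix C deals with fixed targets and noise.

## 2 From Support Vector Machines to Projections

### 2.1 Support Vector Machines

Let $K$ be the kernel of a Reproducing Kernel Hilbert Space $\mathcal H$, and let $(x_i,y_i)$, $i=1,\dots,l$, be the data. We also write $K$ for the matrix $K(x_i;x_j)$, which is **assumed to be nonsingular throughout**. The SVM for noiseless data solves the following problem, where $\epsilon>0$.

**Problem 2.1** *Minimize $\|u\|_{\mathcal H}$ subject to $|y_i-u(x_i)|\le\epsilon$ for all $i$.*

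We omit the constant offset until section 6. The solution is $u_\epsilon=\sum_i a_iK(\cdot\,;x_i)$, where $a$ is the unique minimizer of

$$\tfrac12\,a\cdot Ka-a\cdot y+\epsilon\|a\|_1 .\tag{1}$$

Girosi's observation is that (1) differs by a constant from $\frac12\|f-\sum_i a_iK(\cdot\,;x_i)\|_{\mathcal H}^2+\epsilon\|a\|_1$, for any $f\in\mathcal H$ that interpolates the data. The support vectors are indexed by $S=\{i:a_i\ne0\}$, and we write $N=N(\epsilon)=|S|$.

The Kuhn-Tucker conditions say that $y_i-u_\epsilon(x_i)=\epsilon\,\mathrm{sign}\,a_i$ on $S$, and that $|y_i-u_\epsilon(x_i)|\le\epsilon$ elsewhere. Multiplying by $a_i$ and summing gives

$$a\cdot y=\|u_\epsilon\|_{\mathcal H}^2+\epsilon\|a\|_1 .\tag{2}$$

Now let $0<\theta<1$. Since $u_{\theta\epsilon}$ is within $\theta\epsilon$ of the data, the reproducing property gives $a\cdot y\le\|u_\epsilon\|_{\mathcal H}\|u_{\theta\epsilon}\|_{\mathcal H}+\theta\epsilon\|a\|_1$. Eliminating $\|a\|_1$ with (2), we get

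$$(1-\theta)\,a\cdot y\le\|u_\epsilon\|_{\mathcal H}\|u_{\theta\epsilon}\|_{\mathcal H}-\theta\|u_\epsilon\|_{\mathcal H}^2\le\frac{\|u_{\theta\epsilon}\|_{\mathcal H}^2}{4\theta}.$$

Therefore

$$\|u_\epsilon\|_{\mathcal H}^2\le a\cdot y\le\frac{\|u_{\theta\epsilon}\|_{\mathcal H}^2}{4\theta(1-\theta)} .\tag{3}$$

### 2.2 The number of support vectors as a trace

The map $y\mapsto a$ is Lipschitz, because (1) is strongly convex. If $S$ and the signs are fixed, then $a_S=K_{SS}^{-1}(y_S-\epsilon\,\mathrm{sign}\,a_S)$. The vectors $y$ that produce this pattern are described by linear inequalities, so they form a convex set. There are finitely many such sets, and their boundaries have measure zero. Hence, for almost every $y$, the Jacobian $Da$ is the matrix $K_{SS}^{-1}$ padded with zeros, and

$$\mathrm{tr}(K\,Da)=N .\tag{4}$$

Suppose that $y$ and $z$ are jointly Gaussian, that $y$ has a density, and that $z$ is centered. With $\Gamma_{ij}=\mathrm{Cov}(z_i,y_j)$, Gaussian integration by parts gives

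$$E[a(y)\cdot z]=E\,\mathrm{tr}(\Gamma\,Da).\tag{5}$$

### 2.3 Gaussian targets

From here to the end of section 4, $y_i=f(x_i)$, where $f$ is a centered Gaussian process with covariance $K$. A sample of this process need not belong to $\mathcal H$, but its values at the data points have an interpolant in $\mathcal H$, so Girosi's equivalence still applies.

Write $y=Ag$, where $A=K^{1/2}$ and $g$ has the standard Gaussian law $\gamma$ on $R^l$. A vector $v\in R^l$ represents the kernel expansion with coefficients $A^{-1}v$. This expansion has values $Av$ at the data points, and its norm in $\mathcal H$ is the Euclidean norm $|v|$. Define

$$\|v\|=\max_i|(Av)_i|,\qquad P_\epsilon=\{v:\|v\|\le\epsilon\},\qquad\rho_\epsilon(v)=\min_{p\in P_\epsilon}|v-p| .$$

The SVM solution is represented by $U(g)=Aa$, and Problem 2.1 says that $g-U(g)$ is the Euclidean projection of $g$ on $P_\epsilon$. In particular,

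$$\|u_\epsilon\|_{\mathcal H}=|U(g)|=\rho_\epsilon(g),\qquad a\cdot y=g\cdot U(g).$$

## 3 Sparsity and Dimension

Some assumption on the target is necessary, as the following example shows.

**Example:** Let $K_{ij}=1$ for $i\ne j$ and $K_{ii}=1+\theta$, with $\theta>0$ very small. Let all $y_i=1$, and let $\epsilon<1$. A single kernel function fits the data with error $\theta$. The minimizer of (1) is nonzero and, being unique, is invariant under permutations. Hence $N=l$.

For Gaussian targets we compare $\bar N(\epsilon)=E\,N(\epsilon)$ with four other quantities. For a set $F\subset R^l$, let $\mathrm{dist}(v,F)=\inf_{w\in F}\|v-w\|$. This is the uniform error, at the data points, of the best approximation from $F$.

- The **dimension** $n(\epsilon)$ is the least dimension of a linear space $F$ with $E\,\mathrm{dist}(g,F)\le\epsilon$. It is the inverse function of the average Kolmogorov width.
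- The **description length** $R(\epsilon)$ is the least value of $k+\log L$ for which there are $L$ affine spaces of dimension at most $k$ whose union $F$ satisfies $\Pr\{\mathrm{dist}(g,F)\le\epsilon\}\ge1/2$. This includes linear approximation ($L=1$), quantization ($k=0$) and sparse approximation from a finite dictionary.
- The **small ball increment** is $\beta(\epsilon)=\log\big(\gamma(P_{2\epsilon})/\gamma(P_\epsilon)\big)$.
- The **energy** is $\mathcal E(\epsilon)=E\|u_\epsilon\|_{\mathcal H}^2=E\rho_\epsilon(g)^2$. It is nonincreasing in $\epsilon$.

For two such quantities we write $X\preceq Y$ if, for every $\kappa>1$, there is a number $c(\kappa)$, **depending only on $\kappa$**, such that

$$X(\kappa\epsilon)\le c(\kappa)\,\big(1+Y(\epsilon)\big)$$

for all kernels, all data sets and all $\epsilon>0$. This relation is transitive, as one sees by using it twice with $\sqrt\kappa$. We call $X$ and $Y$ *equivalent* if $X\preceq Y$ and $Y\preceq X$. The value of $c(\kappa)$ may change from line to line.

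## 4 An Equivalence Between Support Vectors and Dimension

### 4.1 Counting the support vectors

Taking $z=y$ in (5) and using (4), we obtain $\bar N=E[a\cdot y]$. By (3),

$$\mathcal E(\epsilon)\le\bar N(\epsilon)\le\frac{\mathcal E(\theta\epsilon)}{4\theta(1-\theta)},\qquad0<\theta<1 .\tag{6}$$

Thus $\bar N$ and $\mathcal E$ are equivalent.

We can also control the distribution of $N$. For $t>-1$ let $\Psi_t(g)=g+tU(g)$. The points $g$ and $\Psi_t(g)$ have the same projection on $P_\epsilon$, so $\Psi_t$ is a Lipschitz bijection with inverse $\Psi_{-t/(1+t)}$. By section 2.2, $DU=A\,Da\,A$ is almost everywhere an orthogonal projection of rank $N$. Hence $\det D\Psi_t=(1+t)^N$. Changing variables in the integral of the Gaussian density gives

$$E\Big[(1+t)^N\exp\Big(-t\,a\cdot y-\tfrac{t^2}2\|u_\epsilon\|_{\mathcal H}^2\Big)\Big]=1 .\tag{7}$$

Let $x>0$. We apply Markov's inequality to (7) with $t=1$ and with $t=-1/2$, and use (3) with $\theta=1/2$. Outside an event of probability $2e^{-x}$,

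$$\tfrac38\rho_\epsilon(g)^2-x\le N\log2\le\tfrac32\rho_{\epsilon/2}(g)^2+x .$$

The functions $\rho_\epsilon$ are 1-Lipschitz. By (G1) of appendix A, outside another event of probability $2e^{-x}$,

$$\rho_{\epsilon/2}(g)^2\le2\mathcal E(\epsilon/2)+4x,\qquad\rho_\epsilon(g)^2\ge\tfrac12(\mathcal E(\epsilon)-1)-2x .$$

Combining these bounds, we have proved:

**Statement 4.1** *For noiseless data from the centered Gaussian process with covariance $K$, identity (7) holds for every $t>-1$, and*

$$E\,N(\epsilon)=E\|u_\epsilon\|_{\mathcal H}^2+\epsilon\,E\|a\|_1,\qquad\mathcal E(\epsilon)\le E\,N(\epsilon)\le\mathcal E(\epsilon/2).$$

*With probability at least $1-4e^{-x}$,*

$$\tfrac14(\mathcal E(\epsilon)-1)-3x\le N(\epsilon)\le5\,\mathcal E(\epsilon/2)+11x .$$

### 4.2 From energy to dimension

This subsection and the next apply to any seminorm $\|\cdot\|$ on $R^l$, with $P_\epsilon$, $\rho_\epsilon$, $\mathcal E$ and $n$ defined from it. We will need this generality in section 4.4.

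For a compact set $T$, put $h_T(v)=\max_{t\in T}t\cdot v$. Let $T$ be the symmetric compact convex set with $h_T=\|\cdot\|$, and let $T_r=\{t\in T:|t|\le r\}$. By convex duality, for every linear space $F$,

$$\mathrm{dist}(v,F)=h_{T\cap F^\perp}(v),\qquad h_{T_r}(v)=\min_w\big(\|v-w\|+r|w|\big).\tag{8}$$

Choose $r=\epsilon/\sqrt{1+\mathcal E(\epsilon)}$. By (8), $h_{T_r}(g)\le\epsilon+r\rho_\epsilon(g)$, so that $E\,h_{T_r}(g)\le2\epsilon$. Let $0<\eta<1$. By (G5) there is a linear space $F$ with

$$\dim F\le\big\lceil4c_0^2\,\eta^{-2}(1+\mathcal E(\epsilon))\big\rceil$$

such that all vectors of $T_r\cap F^\perp$ have length at most $\eta r$. The same bound holds on $T\cap F^\perp$, because a longer vector could be scaled down to a length in $(\eta r,r]$. By (8), $\mathrm{dist}(v,F)\le\eta r|v|$ for every $v$. Since $g$ is the sum of a point of $P_\epsilon$ and a vector of length $\rho_\epsilon(g)$,

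$$\mathrm{dist}(g,F)\le\epsilon\Big(1+\frac{\eta\,\rho_\epsilon(g)}{\sqrt{1+\mathcal E(\epsilon)}}\Big).$$

The right side has mean at most $(1+\eta)\epsilon$, and it is at most $(1+\sqrt2\,\eta)\epsilon$ with probability at least $1/2$. Choosing $\eta$ so that $1+\sqrt2\,\eta\le\kappa$, we obtain

$$n\preceq\mathcal E,\qquad R\preceq\mathcal E .\tag{9}$$

### 4.3 From dimension to energy

Let $F$ have dimension $m=n(\epsilon)$ and satisfy $E\,\mathrm{dist}(g,F)\le\epsilon$. The best approximation of $g$ from $F$ can have a very large Euclidean norm, so it does not bound the energy directly. We work instead with the slices of $T_r$ parallel to $F^\perp$.

Given $\kappa>1$, define $\eta\in(0,1/2)$ by $(1+\eta)/(1-2\eta)=\kappa$, and put

$$M=(3/\eta)^m,\qquad r=\frac{\eta\epsilon}{\sqrt{2\log(2M)}} .$$

Let $\Pi$ be the orthogonal projection on $F$, and let $Q=\Pi T_r$. For $q\in Q$ define

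$$H_q(g)=\max\{t\cdot g:\ t\in T_r,\ \Pi t=q\}.$$

If $t$ and $t'$ belong to the same slice, then $(t-t')/2\in T\cap F^\perp$. Hence $H_q(g)+H_q(-g)\le2\,\mathrm{dist}(g,F)$, and so $E\,H_q(g)\le\epsilon$.

By (G6) there is a set $Q_0\subset Q$ of at most $M$ points with $Q\subset Q_0+\eta Q$. Each $H_q$ is $r$-Lipschitz. By (G1) and a union bound,

$$\Pr\Big\{\max_{q\in Q_0}H_q(g)\le(1+\eta)\epsilon\Big\}\ge\tfrac12 .\tag{10}$$

Let $t^*$ maximize $t\cdot g$ over $T_r$. Since $(1-\eta)\Pi t^*\in Q$ and $Q$ is symmetric, there are $q\in Q_0$ and $t'\in T_r$ with $q=\Pi\big((1-\eta)t^*+\eta t'\big)$. The point $(1-\eta)t^*+\eta t'$ lies in $T_r$, and $t'\cdot g\ge-h_{T_r}(g)$. Therefore

$$H_q(g)\ge(1-2\eta)\,h_{T_r}(g).$$

On the event in (10) we thus have $h_{T_r}(g)\le\kappa\epsilon$. By (8) there is then a vector $w$ with $\|g-w\|\le\kappa\epsilon$ and $|w|\le\kappa\epsilon/r$. So $\rho_{\kappa\epsilon}(g)\le\kappa\epsilon/r$ with probability at least $1/2$. Since $\rho_{\kappa\epsilon}(g)$ has variance at most 1,

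$$\mathcal E(\kappa\epsilon)\le\big(\kappa\epsilon/r+\sqrt2\big)^2+1\le c(\kappa)(1+m).$$

This proves

$$\mathcal E\preceq n .\tag{11}$$

### 4.4 Description length and small balls

Suppose that $R(\epsilon)=k+\log L$. One of the $L$ affine spaces is within $\epsilon$ of $g$ with probability at least $1/(2L)$. By (G2), the same is true of the parallel linear space $F$. Consider the seminorm $\mathrm{dist}(\cdot,F)$. By (G3), its energy at resolution $\epsilon$ is at most $2\log(2L)$. Section 4.2, applied to this seminorm, gives a linear space $F'$ of dimension at most $c(\kappa)(1+\log L)$ with $E\,\mathrm{dist}(g,F+F')\le\kappa\epsilon$. Hence

$$n\preceq R .\tag{12}$$

We turn to $\beta$. The function $|v|^2-\rho_t(v)^2=\max_{p\in P_t}(2v\cdot p-|p|^2)$ is convex, and it equals $|v|^2$ on $P_t$. By (G4),

$$E\big[\,|g|^2\mid g\in P_t\big]\le l-\mathcal E(t).$$

Differentiating $\gamma(P_t)=(2\pi)^{-l/2}\,t^l\int_{P_1}e^{-t^2|v|^2/2}\,dv$, we find

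$$t\,\frac{d}{dt}\log\gamma(P_t)=l-E\big[\,|g|^2\mid g\in P_t\big]\ge\mathcal E(t).$$

Integration gives

$$\beta(\epsilon)\ge\int_\epsilon^{2\epsilon}\mathcal E(t)\,\frac{dt}t\ge\mathcal E(\kappa\epsilon)\,\log\min(\kappa,2),\tag{13}$$

so that $\mathcal E\preceq\beta$.

For the converse, let $F$ have dimension $m=n(\epsilon)$ and satisfy $E\,\mathrm{dist}(g,F)\le\epsilon$. By (G4) and Markov's inequality, the set

$$B=\{v\in P_{2\kappa\epsilon}:\ \mathrm{dist}(v,F)\le\sqrt\kappa\,\epsilon\}$$

has measure at least $(1-\kappa^{-1/2})\,\gamma(P_{2\kappa\epsilon})$. Every point of $B$ is within $\sqrt\kappa\,\epsilon$ of $F\cap P_{3\kappa\epsilon}$. By (G6), the latter set is covered by $c(\kappa)^m$ translates of $P_{(\kappa-\sqrt\kappa)\epsilon}$. Thus $B$ is covered by $c(\kappa)^m$ translates of $P_{\kappa\epsilon}$, and (G2) gives $\gamma(B)\le c(\kappa)^m\gamma(P_{\kappa\epsilon})$. Taking logarithms,

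$$\beta\preceq n .\tag{14}$$

Relations (6), (9) and (11)–(14) together give the main result.

**Statement 4.2** *For noiseless data from the centered Gaussian process with covariance $K$, the expected number of support vectors $\bar N$, the dimension $n$, the description length $R$, the small ball increment $\beta$ and the energy $\mathcal E$ are all equivalent. In particular, for every $\kappa>1$ there is a number $c(\kappa)$ such that*

$$\frac{n(\kappa\epsilon)}{c(\kappa)}-1\ \le\ E\,N(\epsilon)\ \le\ c(\kappa)\big(1+n(\epsilon/\kappa)\big)$$

*for every kernel, every data set with nonsingular kernel matrix, and every $\epsilon>0$.*

### 4.5 Comparison with the sparsest approximation

The combinations of $k$ elements from a dictionary of $M$ functions form a union of $\binom Mk$ linear spaces. If such a combination fits the data within $\epsilon$ with probability at least $1/2$, then $R(\epsilon)\le2k\log(eM/k)$. Statement 4.2 turns this into a bound on $\bar N(\kappa\epsilon)$.

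The logarithm is needed even when the dictionary consists of the $l$ kernel functions. Fix $\kappa>1$, $k\ge1$ and an integer $D\ge1+\log k$, and put $\delta=1/(24\kappa)$. Take a $\delta$-net of the unit sphere of $R^D$ with at most $(3/\delta)^D$ points. Place a copy of it in each of the $k$ orthogonal blocks of $R^{kD}$, and use these $l\le k(3/\delta)^D$ points as data, with the linear kernel. The target is $x\mapsto g\cdot x$, where $g=(g_1,\dots,g_k)$ is standard Gaussian.

By (G1), all blocks satisfy $|g_j|<3\sqrt D$ with probability at least $1-ke^{-2D}>1/2$. In that case one kernel function per block gives an error smaller than $\epsilon=3\delta\sqrt D$. On the other hand, a linear function $x\mapsto v\cdot x$ that is bounded by $\kappa\epsilon=\sqrt D/8$ on the data has $|v_j|\le\sqrt D/4$ in every block. Hence

$$\mathcal E(\kappa\epsilon)\ge k\,E\big(|g_1|-\sqrt D/4\big)_+^2\ge\tfrac9{16}kD .$$

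This kernel matrix may be singular, so we replace it by $K+\theta I$. This gives each data point a new coordinate of its own, of size $\sqrt\theta$. As $\theta\to0$, the error of the $k$-term approximation converges to its former value. The lower limit of the energy is at least $\frac9{16}kD$, by Fatou's lemma. For small $\theta$, (6) therefore gives $\bar N(\kappa\epsilon)\ge kD/2$. We conclude:

**Statement 4.3** *Under the assumptions of Statement 4.2, fix any dictionary of $M$ functions and let $1\le k\le M$. Suppose that, with probability at least $1/2$, some combination of $k$ of them is within $\epsilon$ of all the data. Then, for every $\kappa>1$,*

$$E\,N(\kappa\epsilon)\le c(\kappa)\,k\log(eM/k).$$

*For the dictionary of the $l$ kernel functions, and for every $\kappa$ and $k$, there are examples with $l/k$ arbitrarily large in which this bound is attained up to a factor depending only on $\kappa$.*

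### 4.6 Dense data

Let $K$ be continuous on a compact metric space $\Omega$, and suppose that $f$ has continuous paths. Its small ball exponent

$$\varphi(\epsilon)=-\log\Pr\{\sup_\Omega|f|\le\epsilon\}$$

is then finite. By (G3), $\mathcal E(\epsilon)\le2\varphi(\epsilon)$ for every data set.

Consider increasing data sets whose union is dense in $\Omega$. Their energies increase to a limit $\mathcal E_\infty$, and their increments $\beta(\epsilon)$ converge to $\varphi(\epsilon)-\varphi(2\epsilon)$. We sum (13) and the relation $\beta\preceq\mathcal E$, both with $\kappa=2$, over $J$ consecutive dyadic resolutions. With an absolute constant $c$, this gives

$$J\log2\cdot\mathcal E_\infty(2^J\epsilon)\le\varphi(\epsilon)-\varphi(2^J\epsilon)\le cJ\big(1+\mathcal E_\infty(\epsilon/2)\big).\tag{15}$$

One can also pass to the limit in the solution. Almost surely the norms $\|u_{\epsilon/2}\|_{\mathcal H}$ stay bounded, by monotone convergence, and then $\|a\|_1$ stays bounded by (2) and (3). By Fatou's lemma, $N$ is bounded along a subsequence. Along a further subsequence the centers and coefficients converge. The limit is a finite kernel expansion within $\epsilon$ of $f$ on all of $\Omega$. Its norm is minimal among such functions, because it is a limit of minima taken under fewer constraints.

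**Statement 4.4** *Under these continuity assumptions, $E\,N(\epsilon)\le2\varphi(\epsilon/2)$, whatever the number of data points. Along increasing data sets with nonsingular kernel matrices and dense union, all limit points of $E\,N(\epsilon)$ lie between $\mathcal E_\infty(\epsilon)$ and $\mathcal E_\infty(\epsilon/2)$, where $\mathcal E_\infty$ satisfies (15). If such data sets exist, the function of least norm within $\epsilon$ of $f$ on the whole of $\Omega$ is almost surely a finite kernel expansion.*

Known small ball estimates now give the counts in table 1. In the first three rows, use (15) with $J=1$ for the upper bound and with a large constant $J$ for the lower bound. In the last row, use $2^J\approx\epsilon^{-1/2}$ for the upper bound and $2^J\approx\epsilon^{-1}$ for the lower bound.

| Kernel | Order of $\varphi(\epsilon)$ | Order of $E\,N(\epsilon)$ |
|---|---|---|
| Fractional Brownian, index $0<\nu<1$, on $[0,1]^d$ | $\epsilon^{-d/\nu}$ (Shao and Wang, 1995) | $\epsilon^{-d/\nu}$ |
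| Spline kernel $\int_0^1(x-t)_+^q(x'-t)_+^q\,dt$ on $[0,1]$, integer $q\ge1$ | $\epsilon^{-2/(2q+1)}$ (Chen and Li, 2003) | $\epsilon^{-2/(2q+1)}$ |
| $\min(x_1,x_1')\min(x_2,x_2')$ on $[0,1]^2$ | $\epsilon^{-2}\lambda^3$ (Talagrand, 1994) | $\epsilon^{-2}\lambda^3$ |
| Gaussian radial kernel on $[0,1]^d$ | $\lambda^{d+1}/(\log\lambda)^d$ (Kühn, 2011) | $(\lambda/\log\lambda)^d$ |

Table 1: Exact orders as $\epsilon\to0$, in the limit of dense data, for Gaussian targets with covariance $K$. Here $\lambda=\log(1/\epsilon)$, and the constants depend on the kernel.

## 5 Targets of a Different Smoothness

So far the law of the target has been matched to the kernel. For Sobolev kernels we can drop this condition, remove the logarithm, and compare the SVM with expansions whose centers are free. We measure the error in $L_2$, as in the combinatorial problem from which Girosi starts (his eq. 12).

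Let $e_m$, $m\in Z^d$, be the real orthonormal trigonometric basis of the $d$-dimensional torus, and put $\langle m\rangle=(1+|m|^2)^{1/2}$. For $s>d/2$ and $\alpha>0$ let

$$K(x;x')=\sum_m\langle m\rangle^{-2s}e_m(x)e_m(x'),\qquad f=\sum_m\langle m\rangle^{-\alpha-d/2}g_me_m ,\tag{16}$$

where the $g_m$ are independent standard Gaussian variables. The space $\mathcal H$ is the Sobolev space $H^s$, and $\langle v,w\rangle_{\mathcal H}=\langle\Lambda v,w\rangle_{L_2}$ with $\Lambda=(1-\Delta)^s$. The target has smoothness $\alpha$, and it belongs to $\mathcal H$ when $\alpha>s$. In this section and in appendix B, the constants implied by $\lesssim$ and $\asymp$ depend only on $d$, $s$ and $\alpha$.

Assume that $\tilde\alpha=2s-d-\alpha$ is positive. With the same variables $g_m$, define a second continuous process

$$\tilde f=\sum_m\langle m\rangle^{-\tilde\alpha-d/2}g_me_m .$$

The cross-covariance of $f$ and $\tilde f$ is exactly $K$. By (4) and (5),

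$$E\,N=E\sum_ia_i\tilde f(x_i).\tag{17}$$

Let $\epsilon$ be small, put $r=\epsilon^{1/\alpha}$, and assume that every point of the torus is within distance $r$ of a data point. Define $\|w\|_{(r)}=\|w\|_{\mathcal H}+r^{-s}\|w\|_{L_2}$. The sampling inequality of Arcangéli, López de Silanes and Torrens (2007) states that, for such data and all $w\in H^s$,

$$\|w\|_{L_2}\lesssim\max_i|w(x_i)|+r^s\|w\|_{\mathcal H} .\tag{18}$$

In appendix B.1 we construct a decomposition $f=f_0+f_1+f_2$, where $f_0$ is the part of the series with $|m|\le1/r$, such that

$$\|f_2\|_\infty\le\tfrac12r^\alpha,\qquad E\,W^2\lesssim r^{2\alpha-2s},\qquad W:=r^s\|\Lambda f_0\|_{L_2}+\|f_1\|_{(r)}+r^{\alpha-s}.\tag{19}$$

The same construction gives $\tilde f=\tilde f_0+\tilde f_1+\tilde f_2$ and $\tilde W$, with $\tilde\alpha$ in place of $\alpha$. By the definition of $W$,

$$|\langle f_0,w\rangle_{\mathcal H}|+|\langle f_1,w\rangle_{\mathcal H}|\le W\|w\|_{(r)}\quad\text{for all }w\in\mathcal H,\tag{20}$$

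and similarly for $\tilde f$.

Let $w=f_0+f_1-u_\epsilon$. Then $|w(x_i)|\le3\epsilon/2$, so (18) gives $\|w\|_{(r)}\lesssim\|w\|_{\mathcal H}+W$. The Kuhn-Tucker conditions give

$$\epsilon\|a\|_1=\sum_ia_i(f-u_\epsilon)(x_i)\le\langle u_\epsilon,w\rangle_{\mathcal H}+\tfrac\epsilon2\|a\|_1 .$$

Substituting $u_\epsilon=f_0+f_1-w$ and using (20), we get

$$\|w\|_{\mathcal H}^2+\tfrac\epsilon2\|a\|_1\le\langle f_0+f_1,w\rangle_{\mathcal H}\lesssim W\big(\|w\|_{\mathcal H}+W\big).$$

Therefore

$$\|w\|_{(r)}\lesssim W,\qquad\epsilon\|a\|_1\lesssim W^2 .\tag{21}$$

Since $f-u_\epsilon=w+f_2$, it follows that $E\|f-u_\epsilon\|_{L_2}^2\lesssim\epsilon^2$.

We now expand the sum in (17):

$$\sum_ia_i\tilde f(x_i)=\langle f_0,\tilde f_0\rangle_{\mathcal H}+\langle f_0,\tilde f_1\rangle_{\mathcal H}+\langle f_1-w,\tilde f_0+\tilde f_1\rangle_{\mathcal H}+\sum_ia_i\tilde f_2(x_i).$$

The first term equals $\sum_{|m|\le1/r}g_m^2$. By (20) and (21), the next two are $\lesssim W\tilde W$, and the last is $\lesssim W^2r^{\tilde\alpha-\alpha}$. Since $\alpha+\tilde\alpha-2s=-d$, each term has mean $\lesssim r^{-d}$. Hence $E\,N\lesssim\epsilon^{-d/\alpha}$.

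Appendix B.2 shows that, with probability at least $1-e^{-k}$, every expansion with at most $k$ centers has $L_2$ error $\gtrsim k^{-\alpha/d}$. The SVM has error $\lesssim\epsilon$ with probability at least $1/2$. Taking $k$ to be a small multiple of $\epsilon^{-d/\alpha}$, we find that $N>k$ with probability at least $1/4$. This completes the proof of:

**Statement 5.1** *Let $K$ and $f$ be given by (16), with $0<\alpha<2s-d$. Let $\epsilon$ be sufficiently small, let the data be noiseless, and suppose that every point of the torus is within $\epsilon^{1/\alpha}$ of a data point. Then*

$$E\,N(\epsilon)\asymp\epsilon^{-d/\alpha},\qquad E\|f-u_\epsilon\|_{L_2}^2\lesssim\epsilon^2 .$$

*Moreover, for every $k\ge1$, with probability at least $1-e^{-k}$,*

$$\inf_{c_j,\,z_j}\Big\|f-\sum_{j=1}^kc_jK(\cdot\,;z_j)\Big\|_{L_2}\gtrsim k^{-\alpha/d},$$

*where the coefficients and centers are unrestricted. The SVM thus attains the optimal order of error for its number of terms.*

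## 6 Conclusions and remarks

For a Gaussian target matched to the kernel, the quadratic program of the SVM selects about as many data points as the target has dimensions at the prescribed resolution. In this sense it does solve the sparse approximation problem of which it is a relaxation. We add a few comments.

- **The offset.** Allowing a constant term adds the constraint $\sum_ia_i=0$, as in Girosi's formulation. Replace $\|v\|$ by the uniform distance from $Av$ to the constants. Equations (2) and (3) are unchanged, and $DU$ becomes the projection on the image under $A$ of the vectors supported in $S$ with zero sum. Statement 4.1 then holds with $\max(N-1,0)$ in place of $N$. Sections 4.2 and 4.3 apply to this seminorm, and $n(\epsilon)$ changes by at most one. So the expected number of support vectors with an offset is equivalent to the quantities in Statement 4.2.

- **Generalization.** Since $a$ is unique, a point is a support vector exactly when the SVM trained without it misses it by more than $\epsilon$. Suppose that the inputs are independent and identically distributed, independent of $f$, and give nonsingular kernel matrices almost surely. The leave-one-out argument (Vapnik, 1995) then shows that the probability of an error larger than $\epsilon$ at a new point equals $E\,N/(l+1)$, with $N$ computed on $l+1$ points. Under the assumptions of Statement 4.4 this is at most $2\varphi(\epsilon/2)/(l+1)$.

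- **Comparable covariances.** Suppose that $y$ is centered Gaussian with covariance $\Sigma$, where $K\le\Sigma\le\tau K$. Then $N\le\mathrm{tr}(\Sigma\,Da)\le\tau N$. Equations (3) and (5), together with the convexity of $\|u_\epsilon\|_{\mathcal H}^2$ in $y$, give $\mathcal E(\epsilon)/\tau\le E\,N\le\tau\,\mathcal E\big(\epsilon/(2\sqrt\tau)\big)$. The kernel therefore needs to match the covariance only up to constant factors.

- **Limits of the results.** The results concern random targets or randomly perturbed labels, and the example of section 3 shows that Statement 4.3 has no counterpart for every fixed target. Statement 5.1 includes targets in $\mathcal H$ when $s>d$, but it makes no claim for $\alpha\ge2s-d$. For noisy data we have only the upper bound of appendix C.

## A Gaussian Measures and Convex Sets

In the following published results, $g$ has the standard Gaussian law $\gamma$ on $R^l$. No constant depends on $l$.

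**(G1)** If $H$ is $r$-Lipschitz for the Euclidean norm, then $\mathrm{Var}\,H(g)\le r^2$ and $\Pr\{H(g)\ge E\,H(g)+rt\}\le e^{-t^2/2}$ for $t>0$ (Ledoux, 2001).

**(G2)** If $B$ is convex and symmetric, then $\gamma(B+v)\le\gamma(B)$ for every $v$ (Anderson, 1955).

**(G3)** If $B$ is closed and $\gamma(B)>0$, then $E\min_{p\in B}|g-p|^2\le2\log(1/\gamma(B))$. This follows from the transportation inequality of Talagrand (1996), applied to $\gamma$ conditioned on $B$.

**(G4)** If $B$ is convex and symmetric, $\gamma(B)>0$, and $H$ is convex and integrable, then $E[H(g)\mid g\in B]\le E\,H(g)$ (Hargé, 2004).

**(G5)** There is an absolute constant $c_0$ with the following property. For every symmetric compact convex set $T$ and every integer $m\ge1$, there is a linear space $F$ of dimension at most $m$ such that $|t|\le c_0\,m^{-1/2}\,E\,h_T(g)$ for all $t\in T\cap F^\perp$. This is Milman's low $M^*$ estimate, in the form of Pajor and Tomczak-Jaegermann (1986).

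**(G6)** If $Q$ is a symmetric compact convex set of dimension at most $m$, and $0<\eta\le1$, then $Q$ is covered by at most $(3/\eta)^m$ translates of $\eta Q$ with centers in $Q$. This is the usual comparison of volumes.

## B Two Estimates for Sobolev Kernels

### B.1 Decomposition of the target

We prove (19), using only that $0<\alpha<2s$. The proof therefore also applies to $\tilde\alpha$. First,

$$E\|\Lambda f_0\|_{L_2}^2=\sum_{|m|\le1/r}\langle m\rangle^{4s-2\alpha-d}\lesssim r^{2\alpha-4s}.$$

For $j\ge0$, let $f^{(j)}$ be the part of the series with $2^j/r<|m|\le2^{j+1}/r$. At each point it is Gaussian, with variance $\lesssim(2^{-j}r)^{2\alpha}$. Choose convolution kernels $V_j$ with $\|V_j\|_{L_1}\le c_1$, whose multipliers equal 1 for $|m|\le2^{j+1}/r$ and vanish for $|m|>2^{j+2}/r$. Put $t_j=c_2r^\alpha2^{-j\alpha/2}$, with $c_2$ so small that $c_1\sum_jt_j\le r^\alpha/2$.

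Let $b_j$ equal $f^{(j)}$ where $|f^{(j)}|>t_j$, and zero elsewhere. The Gaussian tail bound gives, for some $c_3>0$,

$$E\|b_j\|_{L_2}^2\lesssim r^{2\alpha}\exp(-c_32^{j\alpha}).$$

Define

$$f_1=\sum_jV_j*b_j,\qquad f_2=\sum_jV_j*(f^{(j)}-b_j).$$

Since $V_j*f^{(j)}=f^{(j)}$, we have $f=f_0+f_1+f_2$. By the choice of $t_j$, $\|f_2\|_\infty\le r^\alpha/2$. Finally, $\|V_j*b_j\|_{(r)}\lesssim(2^j/r)^s\|b_j\|_{L_2}$, and Minkowski's inequality gives $E\|f_1\|_{(r)}^2\lesssim r^{2\alpha-2s}$. This proves (19).

### B.2 A lower bound for free centers

Divide the torus into equal cubes $Q$ of side $h\asymp k^{-1/d}$, whose number lies between $2k$ and $2^{d+1}k$. Let $\psi_Q$ be translates and dilates of one fixed nonzero smooth function, each supported in the interior of its cube. For every fixed $t\ge0$ and all coefficient vectors $v$,

$$\Big\|\sum_Qv_Q\psi_Q\Big\|_{H^t}\asymp h^{d/2-t}|v| .\tag{22}$$

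For integer $t$ this follows from the disjointness of the supports. For other $t$, both inequalities follow from the integer case, because the logarithm of the Sobolev norm is convex in $t$.

Put $\xi_Q=\langle f,\Lambda\psi_Q\rangle_{L_2}$. The variance of $\sum_Qv_Q\xi_Q$ is the square of the norm in (22), with $t=2s-\alpha-d/2>0$. The covariance matrix of the $\xi_Q$ is therefore at least $\sigma^2I$, with $\sigma\asymp h^{d+\alpha-2s}$.

For a fixed family $\mathcal Q$ of $k$ cubes, the joint density of these variables is at most $\sigma^{-k}$. The $\ell_1$ ball of radius $\theta\sigma k$ in $R^k$ has volume at most $(2e\theta\sigma)^k$. Hence

$$\Pr\Big\{\sum_{Q\in\mathcal Q}|\xi_Q|\le\theta\sigma k\Big\}\le(2e\theta)^k .$$

There are at most $2^{2^{d+1}k}$ families. For a small $\theta=\theta(d)$, with probability at least $1-e^{-k}$ all of them satisfy $\sum_{Q\in\mathcal Q}|\xi_Q|>\theta\sigma k$.

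Assume that this event occurs, and let $u=\sum_{j\le k}c_jK(\cdot\,;z_j)$. Choose a family $\mathcal Q$ of $k$ cubes whose interiors contain no center, and put $\psi=\sum_{Q\in\mathcal Q}\mathrm{sign}(\xi_Q)\psi_Q$. By the reproducing property, $\langle u,\Lambda\psi\rangle_{L_2}=\sum_jc_j\psi(z_j)=0$. Using (22) with $t=2s$, we obtain

$$\|f-u\|_{L_2}\ge\frac{\langle f,\Lambda\psi\rangle_{L_2}}{\|\Lambda\psi\|_{L_2}}\gtrsim\frac{\sigma k}{h^{d/2-2s}\sqrt k}\asymp k^{-\alpha/d}.$$

## C Fixed Targets and Noisy Data

We now allow arbitrary labels $y^0$ and a soft margin. The coefficients minimize (1) subject to $|a_i|\le C$, where $0<C\le\infty$, and $u$ denotes the resulting expansion. In the spirit of smoothed analysis (Spielman and Teng, 2004), the SVM is trained on

$$y=y^0+\sigma z,\qquad\sigma>0 .$$

Here $z$ is centered Gaussian with nonsingular covariance $K'$, and $K-K'$ is positive semidefinite of rank at most $m$. Define

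$$J=\min_{h\in\mathcal H}\Big[\tfrac12\|h\|_{\mathcal H}^2+C\sum_i\big(|y_i^0-h(x_i)|-\tfrac\epsilon4\big)_+\Big],\qquad\phi=-\log\Pr\{\sigma\|z\|_\infty\le\epsilon/4\},$$

with the convention $\infty\cdot0=0$.

Let $S$ now be the set of indices with $0<|a_i|<C$. The argument of section 2.2 again shows that $Da$ is almost everywhere $K_{SS}^{-1}$ padded with zeros. The matrix $K_{SS}^{-1/2}(K-K')_{SS}K_{SS}^{-1/2}$ lies between $0$ and $I$ and has rank at most $m$. Thus $\mathrm{tr}(K'Da)\ge|S|-m$, and (5) gives

$$E|S|\le m+\sigma^{-2}E[\sigma\,a\cdot z].\tag{23}$$

Let $v\in\mathcal H$ have least norm subject to $\sigma|z_i-v(x_i)|\le\epsilon/4$ for all $i$. Since $K'\le K$, any vector $(K')^{1/2}w$ has an interpolant of norm at most $|w|$. Hence (G3) gives $E\|v\|_{\mathcal H}^2\le2\phi$.

Comparing $y^0$ with the minimizer in $J$, and $z$ with $v$, we find

$$a\cdot y^0\le\tfrac12\|u\|_{\mathcal H}^2+J+\tfrac\epsilon4\|a\|_1,\qquad\sigma\,a\cdot z\le\tfrac14\|u\|_{\mathcal H}^2+\sigma^2\|v\|_{\mathcal H}^2+\tfrac\epsilon4\|a\|_1 .$$

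The Kuhn-Tucker conditions give $a\cdot y\ge\|u\|_{\mathcal H}^2+\epsilon\|a\|_1$. Combining these three inequalities,

$$\tfrac14\|u\|_{\mathcal H}^2+\tfrac\epsilon2\|a\|_1\le J+\sigma^2\|v\|_{\mathcal H}^2,\qquad\sigma\,a\cdot z\le J+2\sigma^2\|v\|_{\mathcal H}^2 .$$

The second bound controls (23). The first controls the number of indices with $|a_i|=C$, which is at most $\|a\|_1/C$. Adding the two counts, we obtain:

**Statement C.1** *With the assumptions and notation of this appendix,*

$$E\,N\le m+\Big(1+\frac{2\sigma^2}{C\epsilon}\Big)\Big(\frac J{\sigma^2}+4\phi\Big).$$

We note two cases, both with $C=\infty$.

*Bounded noise.* Let the target be the Gaussian process of section 4.6, and let the noise be independent of it and bounded by $\epsilon/4$. Condition on the noise and take it as $y^0$, with $\sigma=1$ and $m=0$. Then $J=0$, so $E\,N\le4\varphi(\epsilon/4)$ for every sample size.

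*A fixed target with a small perturbation.* Let $y_i^0=f(x_i)$ with $f\in\mathcal H$, so that $J\le\frac12\|f\|_{\mathcal H}^2$. Put $\omega=E\|z\|_\infty$ and $\sigma=\delta/\omega$, where $0<\delta\le\epsilon/8$. The perturbation then has expected uniform size $\delta$, and $\phi\le\log2$ by Markov's inequality. Therefore

$$E\,N\le m+3+\frac{\omega^2\|f\|_{\mathcal H}^2}{2\delta^2}.$$

For example, take the kernel $e^{-|x-x'|^2/2}$ and distinct data points in $(0,1]^d$. The functions $e^{-|x|^2/2}x^\mu/\sqrt{\mu!}$, indexed by multi-indices $\mu$, form an orthonormal basis of $\mathcal H$. Let $K'$ be generated by those with $|\mu|\ge q$. It is nonsingular, since polynomials divisible by $|x|^{2q}$ interpolate arbitrary values at the data points. Here $m\le q^d$ and $\omega\le c(d)^q/\sqrt{q!}$. For small $\delta$, take the least $q$ for which this bound is at most $\delta$. Then every target with $\|f\|_{\mathcal H}\le1$ and every such data set satisfy

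$$E\,N\le c'(d)\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^d .$$
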